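# Maximal Workflow Mining: The Cost of Rediscovering as Many Processes as Possible

Claude

*Autonomous unpublished manuscript*

**Abstract.** The α algorithm of van der Aalst, Weijters and Maruster rediscovers a class of workflow nets from logs that are complete for the directly-follows relation. Its authors ask for this class to be as large as possible. We determine what that goal costs for sound, safe workflow nets without hidden or duplicate tasks. Call a mining algorithm *maximal* if no algorithm rediscovers a strictly larger class. We show that a polynomial-time maximal algorithm exists if and only if P = PSPACE. Hardness already holds for nets whose behavior is uniquely determined by their directly-follows relation. For logs with n tasks, the Exponential Time Hypothesis rules out maximal algorithms with running time 2^{o(n²/log n)}, while time 2^{O(n² log n)} suffices, both up to factors polynomial in the size of the log. The results persist if the log must show every possible sequence of at most k consecutive tasks, for any fixed k ≥ 2.

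**Key words:** Workflow mining, Rediscovery, Petri nets, Lower bounds.

## 1 Introduction

Workflow mining constructs a process model from recorded executions. Van der Aalst, Weijters and Maruster [1] proposed a test for such methods. Take a sound workflow net and a log of it that is *complete*: whenever one task can directly follow another, it does so somewhere in the log. A mining algorithm *rediscovers* the net if it returns the net on every such log. Their α algorithm passes this test for sound structured workflow nets without short loops. Its running time is polynomial in the size of the log and singly exponential in the number of tasks.

To see why some nets must be left out, consider the log {ACD, BCE}. It is complete for a process in which the first choice dictates the second. It is also complete for the process that additionally allows ACE and BCD. No algorithm can rediscover both. The obstacles discussed in [1] are of this kind: the log lacks information. That paper asks for the rediscovered class to be as large as possible, leaves maximality unproved, and regards running time as unproblematic.

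In this paper we show that there is a second, computational obstacle, and we measure it. Call an algorithm *maximal* if the class it rediscovers cannot be enlarged. For the nets of [1], which are safe and have one visible transition per task, we prove three results.

1. There are complete logs whose directly-follows relation fits exactly one behavior among all sound workflow nets, but for which it is PSPACE-hard to tell whether a given trace belongs to that behavior (Theorem 4.8).
2. Under the Exponential Time Hypothesis, no maximal algorithm runs in time 2^{o(n²/log n)}·|W|^{O(1)} on logs W with n tasks (Theorem 4.9). In particular, the time used by α is not enough.
3. There is a maximal algorithm that extends α and runs in time 2^{O(n² log n)}·|W|^{O(1)}. There is also a maximal algorithm that runs in polynomial space (Theorem 4.11).

It is well known that a given net can simulate a computation. The difficulty here is that no net is given, and a mining algorithm may explain the log by any net it likes. Our main construction is a directly-follows relation that forces every sound net exhibiting it to carry out a prescribed computation.

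The paper is organized as follows. Section 2 fixes notation and Section 3 defines maximal rediscovery. Section 4 presents the construction and the bounds. We close with related work and conclusions. The longest proof is in Appendix A.

## 2 Preliminaries

We use the net model of [1].

### 2.1 Petri nets

A net N = (P, T, F) has finite sets of places P and tasks T, and arcs F ⊆ (P×T) ∪ (T×P). The set of input places of a task a is •a. A marking is a vector in ℕ^P. It *enables* a if it marks every place of •a. Firing a adds the *effect* Δ_a to the marking, where

Δ_a(p) = [(a,p) ∈ F] − [(p,a) ∈ F].

Nets that differ only in the names of their places are identified.

### 2.2 Workflow nets

A *WF-net* has a place *in* without incoming arcs and a place *out* without outgoing arcs, and every node lies on a path from *in* to *out*. Firing sequences start at the marking [in] unless stated otherwise. A *trace* is a firing sequence that ends at [out]. The set L(N) of traces is the *behavior* of N.

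**Definition 2.1. (Sound)** A WF-net is *sound* if:

1. no reachable marking has two tokens in one place (safeness),
2. the only reachable marking that marks *out* is [out],
3. [out] is reachable from every reachable marking, and
4. every task is enabled at some reachable marking.

## 3 The maximal rediscovery problem

A *log* W is a finite set of task sequences, and |W| is its total length. Throughout the paper k ≥ 2 is a fixed integer, and hidden constants may depend on it.

**Definition 3.1. (Window, complete log)** A *window* of a sequence is a nonempty block of at most k consecutive tasks. A log W ⊆ L(N) is a *complete log* of a sound WF-net N if every window that occurs in L(N) occurs in W.

For k = 2 this is Definition 3.5 of [1]. Larger values of k give the mining algorithm more information. For example, k = 3 reveals the patterns ABA that are used to detect short loops.

**Definition 3.2. (Footprint)** The *footprint* of a set of sequences consists of the tasks occurring in it and the relation >, where a > b if ab is a window. The footprint of a net is that of its behavior.

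A complete log has the same footprint as its net.

**Property 3.3.** In a sound WF-net, a task begins a trace iff it has no >-predecessor, and then it fires only at [in]. A task ends a trace iff it has no >-successor, and then each of its firings leads to [out].

*Proof.* A first task has *in* as its only input place, and *in* is empty after the first step. A last task marks *out*, so it always leads to [out], where nothing is enabled. The converses hold because every task occurs in a trace. □

**Definition 3.4. (Rediscovery, maximality)** A *mining algorithm* β is a deterministic algorithm that maps logs to nets. It *rediscovers* a sound WF-net N if β(W) = N for every complete log W of N. It is *maximal* if no mining algorithm rediscovers a proper superset of the nets that β rediscovers.

**Property 3.5.** β is maximal iff every sound WF-net shares a complete log with some net that β rediscovers.

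*Proof.* Suppose that N shares no complete log with any such net. Change β to return N on the complete logs of N. This adds N to the class and removes nothing.

Conversely, suppose that the condition holds and that β′ rediscovers N and everything that β does. Then N shares a complete log W with some N′ that β rediscovers, and N = β′(W) = N′. □

Maximality is thus a modest demand. The algorithm may resolve ambiguous logs as it pleases, but it may give up a net only in favor of a competing net.

## 4 The cost of maximal mining

We first turn a learning problem into a family of nets. We then construct a log whose footprint is exhibited by exactly those sound behaviors that solve the problem. The lower bounds follow from this correspondence. Finally, we give the algorithms.

### 4.1 Computations define workflow nets

Fix a nondeterministic linear bounded automaton whose tape alphabet contains 0 and 1. We may assume that its head moves in every step. We may also assume that it halts on cell 1, in one of two states q_yes and q_no, and never in fewer than k steps.

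**Definition 4.1. (Instance, hypothesis)** An *instance* consists of a tape length ℓ, a list of at most ℓ input tapes of that length, and a number r with 1 ≤ r ≤ ℓ/2. A tape with which the machine can halt in q_yes on one of these inputs is a *positive example*. *Negative examples* are defined likewise with q_no.

A *hypothesis* is a tuple A = (A_1, …, A_r) of subsets of {1, …, r}. It *accepts* a tape w if there is a j such that w_{r+j} = 1 and w_i = 1 for all i ∈ A_j. It is *consistent* if it accepts all positive examples and no negative example.

For a given instance, our nets operate on the following set V of Boolean variables.

- The *machine variables* are head(q,i) and cell(i,ξ), for each state q, position i and symbol ξ. We write *yes* = head(q_yes,1) and *no* = head(q_no,1). For i, j ≤ r, the *keys* are key_i = cell(i,1) and the *selectors* are sel_j = cell(r+j,1).
- There is a *license* lic_t for each move t of the machine at each position. Such a move replaces U_t = {head(q,i), cell(i,ξ)} by U′_t = {head(q′,i±1), cell(i,ξ′)}.
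- There is one variable x.
- There are two disjoint sets Φ₁ and Φ₂ of k *flags* each. Put Φ = Φ₁ ∪ Φ₂.

A *configuration* is a pair (g,z). Here g ∈ {0, …, 2k} is the *stage*, z ⊆ V is the set of true variables, and x ∈ z whenever g > 0.

Table 1 lists the *inner tasks*. Such a task is enabled if the stage is right and all literals in its guard hold. It then changes the stage and flips variables as shown.

| Task | Stage | Guard | Flips |
|---|---|---|---|
| deletion d_v, v ∈ V | 0 → 0 | v | v |
| rule t, one per move | 0 → 0 | lic_t, all of U_t, ¬v for v ∈ U′_t∖U_t | U_t △ U′_t |
| e_0 | 0 → 1 | x | none |
| e_g, 0 < g < 2k, g ≠ k | g → g+1 | empty | none |
| e_{2k} | 2k → 0 | x | x |
| check c_j, 1 ≤ j ≤ r | k → k+1 | all of Φ₁, sel_j, key_i for i ∈ A_j | none |
| escape for v ∈ Φ ∪ {yes} | k → k+1 | ¬v | none |
| escape for cell i | k → k+1 | ¬cell(i,ξ) for all ξ | none |
| alarm | k → k | all of Φ₂, no | none |
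| blank | k → k | ¬v for all keys v and all v ∈ Φ₁ | none |
| probe π_λ, λ a negated key | 0 → 0 | λ | none |
| probe π_λ, λ any other literal | any, unchanged | λ | none |

**Table 1.** The inner tasks. Only the guards of the checks depend on A.

Checks and escapes are called *exits*. A *passage* is a sequence e_0 … e_{k−1} c e_{k+1} … e_{2k} in which c is an exit.

A *final task* f ends the case from (0,∅), so its guard negates all variables. A *start task* s_z begins the case at (0,z). There is a start task for each of the following sets z:

- the empty set;
- V∖{φ}, for each flag φ;
- U_t ∪ {lic_t}, for each rule t;
- for each input tape, the set consisting of the variables of the initial machine configuration, all licenses, all flags and x.

Start tasks of the last kind are called *real*.

**Definition 4.2. (The net N_A)** The net N_A has the tasks above. Its places are *in*, *out*, one place for each stage, and one place for each literal. A configuration marks the place of its stage and the places of its true literals. An inner task consumes the places of its guard and, if it is restricted to a stage, the place of that stage. It produces the places of the resulting values and stage. The task s_z replaces [in] by (0,z), and f replaces (0,∅) by [out].

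Every node of N_A lies on a path from *in* to *out*. Its reachable markings are [in], [out] and configurations, so it satisfies the first two soundness conditions. It has n = Θ(ℓ) tasks.

We write N_⊤ for the net in which all A_j equal {1, …, r}, and N_⊥ for the net in which all A_j are empty. Every firing sequence of N_⊤ is one of N_A.

**Property 4.3.**

1. If a firing sequence of N_A reaches (g,z) with Φ ⊆ z, then its start task is real.
2. After a real start and h rules, the true machine variables are contained in a machine configuration that is reachable in h steps.
3. Every reachable machine configuration, together with all licenses, all flags and x, is reachable in N_A at stage k.

*Proof.* No inner task sets a flag, which gives (1). Part (2) follows by induction. If U_t is true, then move t applies to the machine configuration, and rule t preserves the inclusion. No other inner task sets a variable. For (3), fire the rules of the computation and then e_0 … e_{k−1}. □

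### 4.2 One short log serves all consistent hypotheses

Long computations matter only when all flags are true. The next step shows that almost every window can also be observed with a flag missing.

**Definition 4.4. (Testable)** A nonempty word of at most k tasks is *testable* if it can fire in N_⊤ from [in], or from a configuration in which some flag is false.

Suppose that w fires in N_⊤ from (g,z). Let z_w contain the variables whose first occurrence in the guards along w is positive, and also x if g > 0. A task flips only variables of its guard. Hence z_w ⊆ z, and w fires from (g,z_w). In particular, testability can be decided in polynomial time.

**Property 4.5.** Let w be a window of a firing sequence of N_A. If w contains both the alarm and a check, then it fires from a configuration in which Φ, *no* and the guard of that check are true. Otherwise w is testable.

*Proof.* A window that begins with a start task is too short to contain a check, so it is testable. Let w therefore fire from a configuration (g,z).

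Suppose that w contains a check. A passage has k tasks on either side of its exit. Hence all tasks of w fire at nonzero stages, w contains no other exit, and z stays constant during w. This proves the first assertion. Moreover, w does not contain *blank*, because Φ₁ ⊆ z. So no guard in w negates a key, and w fires in N_⊤ once all keys are added to z.

If w contains no check, it fires in N_⊤ from (g,z) itself.

A check requires the flags Φ₁, the alarm requires Φ₂, and any other task requires at most one flag. So if w does not contain both the alarm and a check, then z_w contains at most 2k−1 flags, and w is testable. □

**Theorem 4.6.** From an instance one can compute, in polynomial time, a log W with the following properties.

1. The windows of W are exactly the testable words. Every task occurs in W, and alarm > c_j holds for no j.
2. If A is consistent, then N_A is sound and W is a complete log of N_A.
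3. If A is inconsistent, then some firing sequence of N_A cannot be extended to a trace, or has the alarm directly followed by a check.

*Proof.* For each of the O(n^k) testable words w, we put into W one trace of N_⊤ that contains w.

Suppose that w fires from (g,z_w) and that φ is a flag outside z_w. Start with V∖{φ}, delete all variables outside z_w, advance to stage g, and fire w. If the case has not ended, advance to stage 0, delete everything and fire f. Use the escape for φ whenever an exit is needed.

If w fires from [in], finish it in the same way. After a real start, both *yes* and *no* are still false by Property 4.3(2), so the escape for *yes* can be used. After any other start, some flag is false.

(1) No trace of W visits a configuration containing Φ ∪ {no}. By Property 4.5, all windows of W are testable, and none contains both the alarm and a check. Every single task is testable.

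(2) No task is dead, because W ⊆ L(N_A). Completion can fail only at a configuration (k,z) that enables no exit. If no escape is enabled, then z contains Φ, *yes*, and a symbol for every cell. By Property 4.3, these symbols form a positive example. Since A accepts it, some check is enabled. So N_A is sound.

Suppose that a window of N_A contains the alarm and c_j. By Properties 4.5 and 4.3, the true cell variables at that moment belong to a negative example. The guard of c_j shows that A accepts this example, a contradiction. Hence all windows of N_A are testable, and W is complete.

(3) Use Property 4.3(3) to reach a misclassified example at stage k. If it is a rejected positive example, no exit is enabled and the configuration can never change. If it is an accepted negative example, the alarm and then a check can fire. □

### 4.3 The footprint admits no other behavior

The next theorem is the core of the paper. It makes no assumption about the places of the net N. It does not even assume that N can replay W.

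**Theorem 4.7.** Let N be a sound WF-net with the footprint of W. Then L(N) = L(N_A) for some consistent hypothesis A. In particular, W is a complete log of N.

*Proof.* See Appendix A. □

The hypothesis is easy to read off. Fix φ ∈ Φ₂. Let τ_{ij} be the sequence that starts with V∖{φ}, deletes key_i, takes the passage through c_j, deletes all remaining variables, and ends with f. Then

τ_{ij} ∈ L(N_A) iff i ∉ A_j.  (∗)

### 4.4 Lower bounds

Suppose that a consistent hypothesis A exists and that β is maximal. By Property 3.5, β rediscovers a net N that shares a complete log with N_A. This net has the footprint of W. By Theorem 4.7, W is a complete log of N, so β(W) = N. Therefore

β(W) has the behavior L(N_{A′}) for some consistent A′.  (∗∗)

**Theorem 4.8.** For every language Q in PSPACE, there is a polynomial-time map from words u to pairs (W,τ) such that:

1. W is a complete log of a sound WF-net N,
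2. every sound WF-net with the footprint of W has the behavior L(N), and
3. τ ∈ L(N) iff u ∈ Q.

Consequently, no maximal mining algorithm runs in polynomial time unless P = PSPACE.

*Proof.* Pad u to polynomial length, so that a deterministic linear bounded automaton decides whether u ∈ Q. Let the automaton write 01 in its first two cells before it halts, and take r = 1. There is exactly one example, and it is positive iff u ∈ Q. The hypothesis A_1 = ∅ accepts it, and A_1 = {1} rejects it. So exactly one hypothesis is consistent.

Apply Theorems 4.6 and 4.7, and take τ = τ_{11}. For a maximal β, (∗) and (∗∗) show that replaying τ in β(W) decides Q. □

In this example the only open issue is whether one task tests one place. Both answers fit the log. However, the wrong answer leads, after a possibly very long run, to a case that cannot finish or to a pair of adjacent tasks that the log does not show.

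For larger r, there are r² such issues but only O(ℓ) tasks. This gives the second bound. The Exponential Time Hypothesis (ETH) implies that satisfiability of 3-CNF formulas with m clauses cannot be decided in time 2^{o(m)} [10].

**Theorem 4.9.** Under ETH, no maximal mining algorithm runs in time 2^{o(n²/log n)}·|W|^{O(1)}, where n is the number of tasks in W.

*Proof.* Take a 3-CNF formula with m clauses, and hence at most 3m variables. Let h = 3⌈√m⌉ and r = 2h. View a hypothesis as a set of *chosen* positions (j,i) in an r×r grid, where (j,i) is chosen if i ∈ A_j.

In the block {1, …, h}², give each clause one position for each of its literals, all in one row. In the block {h+1, …, 2h}², give each variable two positions in one row, one for each truth value. There is room to keep all these positions distinct.

For I, J ⊆ {1, …, r}, let w(J,I) be a tape on which exactly the selectors in J and the keys outside I are 1. A hypothesis accepts it iff A_j ∩ I = ∅ for some j ∈ J. We use the following examples.

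- For each clause or variable, with row j and columns I, the tape w({j},I) is negative.
- For each literal occurrence (j,i), let (j′,i′) be the position of the truth value that falsifies it. The tape w({j,j′},{i,i′}) is positive.

Suppose that A is consistent. The negative examples force a chosen position for every clause and every variable. Give each variable one of its chosen values. By the positive examples, every chosen literal is then true. So the formula is satisfiable.

Conversely, given a satisfying assignment, choose its values and its true literals. This rejects every negative example. In each positive example, one of (j,i) and (j′,i′) is not chosen. The positions (j,i′) and (j′,i) lie outside both blocks and are not chosen either. So the example is accepted.

There are at most 7m examples, and each is described by a record of O(log m) bits. The records fit on ℓ tapes of length ℓ, for some ℓ = Θ(√(m log m)) with ℓ ≥ 2r. Mark cells r and 2r on each tape. A fixed linear bounded automaton chooses a record, expands it into the example using extra tracks, and halts in the appropriate state.

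The resulting log W has size polynomial in m. It has n = Θ(ℓ) tasks, so n²/log n = Θ(m). Run a maximal β on W, read a hypothesis from the output using (∗), and test it against the examples. By (∗∗), the test succeeds iff the formula is satisfiable. The stated running time would therefore decide satisfiability in time 2^{o(m)}. □

### 4.5 Maximal mining algorithms

A net with n tasks can have exponentially many different places. Its behavior nevertheless has a short description. For a firing sequence, let y ∈ ℕ^T count the occurrences of each task.

**Property 4.10.** Let N be a sound WF-net with n tasks.

1. N has at most 2^n reachable markings.
2. For each task t there is an affine function h_t, with integer coefficients of absolute value at most n+1, such that after every firing sequence h_t(y) ∈ {0, …, n+1}, and t is enabled iff h_t(y) = 0.
3. Some sound WF-net with at most n(n+3)+2 places has the behavior of N.

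*Proof.* The number of tokens in a place p is

m_p(y) = [p = in] + Σ_a y_a Δ_a(p).

It is 0 or 1, so it is determined by y modulo 2. This gives (1).

The functions 1 − m_p with p ∈ •t span a space of dimension at most n+1. Choose B_t ⊆ •t so that the corresponding functions form a basis. Then t is enabled iff these basis functions vanish. Their sum h_t satisfies (2).

For (3), keep *in*, *out* and all sets B_t. For each t, also keep its predecessor on a shortest path from *in* and its successor on a shortest path to *out*. Delete all other places. The result is a WF-net with the same firing sequences, and its markings are restrictions of those of N. It is therefore sound and has the same behavior. □

**Theorem 4.11.**

1. There is a maximal mining algorithm that rediscovers every net rediscovered by α and runs in time 2^{O(n² log n)}·|W|^{O(1)}.
2. There is a maximal mining algorithm that runs in polynomial space and returns nets with O(n²) places.

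*Proof.* Say that two sound WF-nets *compete* if they share a complete log. This holds iff their two behaviors and the intersection of these behaviors all have the same windows.

Both algorithms first *select* a family of pairwise noncompeting nets, such that every sound WF-net on the task set T of W competes with a member. The family depends only on T. They then return the selected net for which W is complete, or a trivial net if there is none. Such an algorithm rediscovers every selected net, and it is maximal by Property 3.5.

(1) We build two lists of nets. On a complete log, the output of α depends only on the footprint, by Property 3.3. Run α on each of the 2^{n²} relations on T, and keep the output if it is a sound WF-net with that footprint. This first list consists of the nets on T that α rediscovers. No two of them compete.

For the second list, enumerate the 2^{O(n² log n)} tuples (h_t) with coefficients as in Property 4.10(2). Each tuple defines an automaton. Its states are the vectors (h_t(y))_{t∈T}, it starts at y = 0, and it can take t when h_t(y) = 0. Discard the tuple if a reachable state leaves {0, …, n+1}^T.

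Otherwise, build a net as follows. Connect *in* to the tasks that are possible initially. Connect to *out* the tasks that enter a state without successors. Then consider the at most 4^n initially empty places with nonempty sets of input and output tasks. Add each one that, along all paths of the automaton, never blocks a task, never holds two tokens, and is empty in states without successors. Keep the net if it is a sound WF-net.

If the tuple comes from a sound net N, the result contains every place of N up to duplicates. Its additional places affect neither behavior nor soundness. So the second list represents every sound behavior on T.

Scan the first list and then the second. Select each net that competes with no previously selected net. By Property 4.10(1), soundness and competition can be tested in time 2^{O(n)} on reachability graphs, stopping at the first unsafe marking. The time bound follows.

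(2) Encode nets on T with at most n(n+3)+2 places by strings of O(n³) bits. Form a graph G on all these strings. Two distinct strings are adjacent if they encode competing sound WF-nets. Adjacency reduces to reachability questions about safe markings and pairs of safe markings, so it is decidable in polynomial space.

A maximal independent set of a graph can be computed in uniform NC² [14], and hence deterministically in space O(log²|G|) [5]. Run this procedure on G, recomputing adjacency whenever it is needed. This takes space polynomial in n. Select the sound WF-nets in the resulting set. By Property 4.10(3), every sound WF-net on T competes with one of them. □

**Corollary 4.12.** A polynomial-time maximal mining algorithm exists iff P = PSPACE. Moreover, it is PSPACE-complete to decide whether a given log is a complete log of some sound WF-net.

*Proof.* If P = PSPACE, each output bit of the algorithm in Theorem 4.11(2) can be computed in polynomial time. The converse is Theorem 4.8.

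The decision problem is in PSPACE, because by Property 4.10(3) it suffices to try all small nets. For hardness, let the machine in the proof of Theorem 4.8 also have the option of producing a positive example that begins with 01. A consistent hypothesis then exists iff u ∈ Q. Apply Theorems 4.6 and 4.7. □

### 4.6 Limitations of the results

The lower bounds inspect the output only by replaying the sequences τ_{ij}. They therefore hold, with the same proofs, if rediscovery merely requires a net with the right behavior.

The hard nets have short loops and are not free-choice. Our results thus place no limit on algorithms for free-choice or block-structured models. We also do not treat output models with hidden tasks, in which replaying a trace can itself be hard.

Uniqueness of the behavior is claimed only in Theorem 4.8. The logs of Theorem 4.9 may fit several behaviors. Finally, a factor of order log² n separates the exponents in Theorems 4.9 and 4.11.

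## 5 Related Work

Many algorithms rediscover nets that α misses. De Medeiros et al. [15] treat short loops, and Wen et al. [20] treat certain non-free-choice constructs. Leemans et al. [12] rediscover a class of block-structured models. Van der Aalst [2] revisits α under the directly-follows completeness assumption. Badouel [3] describes more precisely the nets that α itself reconstructs. These works concern particular algorithms, whereas our lower bounds apply to every maximal one.

Weidlich and van der Werf [19] relate footprints to the structure and behavior of restricted net classes. Polyvyanyy et al. [17] show that related abstractions fail to distinguish different behaviors. Theorem 4.8 concerns the opposite situation, in which the footprint does determine the behavior.

The closest earlier lower bounds known to us are NP-hardness results. Gold [8] proved one for finding a smallest automaton consistent with data. Badouel, Bernardinello and Darondeau [4] proved one for synthesizing an elementary net from a transition system. Our use of places as affine functions comes from the theory of regions behind that work. Greco et al. [9] study the complexity of discovery under additional precedence constraints. In our problem there is no size objective and no additional input. Esparza, Leucker and Schlund [7] bound the number of queries needed to learn a workflow net from a teacher.

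Definition 4.1 is a succinct form of the problem of finding a DNF formula with a given number of terms that fits given examples. Pitt and Valiant [16] proved that problem NP-hard. The simulation of linear bounded automata by nets goes back to Jones, Landweber and Lien [11]; see also [6]. PSPACE-completeness is known for soundness of bounded WF-nets [13], and for reachability and alignments in safe, sound WF-nets [18]. In all of these results the net is part of the input. Theorem 4.7 is what allows us to replace the net by its footprint.

## 6 Conclusion

We have studied how far the rediscovery theorem for α can be extended. The class rediscovered by α can be enlarged to a maximal one. Under ETH, the best possible running time of a maximal algorithm has the form 2^{n^{2±o(1)}} in the number of tasks. Unless P = PSPACE, every polynomial-time algorithm misses a process whose behavior is determined by its footprint. Longer windows of fixed length remove neither obstacle.

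Two questions remain. One is to close the logarithmic gap in the exponent. The other is whether the same bounds hold when only nets without short loops have to be rediscovered.

## References

1. W.M.P. van der Aalst, A.J.M.M. Weijters, L. Maruster. Workflow mining: Discovering process models from event logs. *IEEE TKDE* 16(9), 2004.
2. W.M.P. van der Aalst. Discovering directly-follows complete Petri nets from event data. In *A Journey from Process Algebra via Timed Automata to Model Learning*, 2022.
3. E. Badouel. On the α-reconstructibility of workflow nets. *Petri Nets*, 2012.
4. E. Badouel, L. Bernardinello, P. Darondeau. The synthesis problem for elementary net systems is NP-complete. *Theoret. Comput. Sci.* 186, 1997.
5. A. Borodin. On relating time and space to size and depth. *SIAM J. Comput.* 6, 1977.
6. A. Cheng, J. Esparza, J. Palsberg. Complexity results for 1-safe nets. *Theoret. Comput. Sci.* 147, 1995.
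7. J. Esparza, M. Leucker, M. Schlund. Learning workflow Petri nets. *Petri Nets*, 2010.
8. E.M. Gold. Complexity of automaton identification from given data. *Information and Control* 37, 1978.
9. G. Greco, A. Guzzo, F. Lupia, L. Pontieri. Process discovery under precedence constraints. *ACM TKDD* 9, 2015.
10. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.
11. N.D. Jones, L.H. Landweber, Y.E. Lien. Complexity of some problems in Petri nets. *Theoret. Comput. Sci.* 4, 1977.
12. S.J.J. Leemans, D. Fahland, W.M.P. van der Aalst. Discovering block-structured process models from event logs: A constructive approach. *Petri Nets*, 2013.
13. G.J. Liu, J. Sun, Y. Liu, J.S. Dong. Complexity of the soundness problem of workflow nets. *Fundamenta Informaticae* 131, 2014.
14. M. Luby. A simple parallel algorithm for the maximal independent set problem. *SIAM J. Comput.* 15, 1986.
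15. A.K.A. de Medeiros, B.F. van Dongen, W.M.P. van der Aalst, A.J.M.M. Weijters. Process mining: Extending the α-algorithm to mine short loops. Working paper, Eindhoven University of Technology, 2004.
16. L. Pitt, L.G. Valiant. Computational limitations on learning from examples. *J. ACM* 35, 1988.
17. A. Polyvyanyy, A. Armas-Cervantes, M. Dumas, L. García-Bañuelos. On the expressive power of behavioral profiles. *Formal Aspects of Computing* 28, 2016.
18. C.T. Schwanen, W. Pakusa, W.M.P. van der Aalst. Computational complexity of alignments. arXiv:2603.05331, 2026.
19. M. Weidlich, J.M.E.M. van der Werf. On profiles and footprints: Relational semantics for Petri nets. *Petri Nets*, 2012.
20. L. Wen, W.M.P. van der Aalst, J. Wang, J. Sun. Mining process models with non-free-choice constructs. *Data Mining and Knowledge Discovery* 15, 2007.

## A Proof of the theorem in Section 4.3

**Theorem 4.7.** Let N be a sound WF-net with the footprint of W. Then L(N) = L(N_A) for some consistent hypothesis A. In particular, W is a complete log of N.

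*Proof.* Places, markings and effects are those of N unless another net is named. Stages, guards and flips refer to Table 1. By soundness and Theorem 4.6(1), three statements are equivalent: a > b; the word ab is testable; and ab fires in N from some reachable marking.

We begin with four facts. Call the probes, the alarm and *blank* the *idle* tasks.

**(F1)** Each idle task a satisfies a > a, so Δ_a = 0 by safeness. Thus idle tasks can be removed from firing sequences. For idle a, we have a > b iff some reachable marking enables both tasks. In particular, while π_λ is enabled, no task with the opposite literal in its guard is enabled.

**(F2)** If a > b and some reachable marking enables both a and b, then Δ_a vanishes on •b. Indeed, the value +1 would violate safeness at that marking. The value −1 would leave an input place of b empty after every firing of a.

**(F3)** Let π be a probe of the variable v, and let a be an inner task that does not flip v. If π is the probe of a negated key, assume that a is a deletion or a rule. Then firing a does not change whether π is enabled. Indeed, πa is testable iff aπ is. If both are testable, (F1) and (F2) apply. If neither is, then π is disabled before and after every firing of a.

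**(F4)** By Property 3.3, every trace begins with a start task and ends with f, and these tasks occur nowhere else. After s_z, exactly the tasks enabled at (0,z) are enabled. Furthermore, N respects stages. Indeed, if a is the last non-idle task fired and b is enabled, then a > b, so b is allowed at the stage to which a leads.

**Step 1: deletions provide coordinates.** The task f fires only at the marking M_∅ = [out] − Δ_f. For an integer vector z ∈ ℤ^V, define

M(z) = M_∅ − Σ_v z_v Δ_{d_v}.

We identify sets with their characteristic vectors. We claim that s_z leads to M(z).

After s_z, all d_v with v ∈ z are enabled. Since d_u > d_v for u ≠ v, (F2) shows that they can fire in any order. Let M′ be the marking reached after all of them.

Let a be a deletion, a rule or e_0. Its guard contains a positive literal v. If v ∈ z, fire d_v last. Then a is disabled at M′, because d_v > a fails. If v ∉ z, then π_{¬v} is enabled after s_z, and still at M′ by (F3). So a is disabled by (F1).

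By (F4), only probes and f can therefore be enabled at M′. Since N can complete, f is enabled. Hence M′ = M_∅, which proves the claim.

Starting from the sets V∖{φ}, we see that M(z) is reachable for every set z that misses a flag. This includes all sets with at most two elements. Say that a place p *depends on* v if Δ_{d_v}(p) ≠ 0. We draw four conclusions.

**(a)** Each place depends on at most one variable. If p depended on u and v, then the differences M({u})(p) − M_∅(p) and M({v})(p) − M_∅(p) would both be 1 or both be −1. Then M({u,v})(p) would be 2 or −1.

**(b)** If z is an integer vector and M(z) is reachable, then z is a set. Indeed, d_v > d_v fails, so some place p depends on v. By (a), M(z)(p) equals z_v or 1 − z_v.

**(c)** For every set z, the probe π_λ is enabled at M(z) iff λ holds in z. Let v be the variable of λ. For u ≠ v, we have π_λ > d_u and d_u > π_λ. By (F1) and (F2), the input places of π_λ depend on no variable other than v. It therefore suffices to check the claim at the start sets ∅ and V∖{φ} with φ ≠ v, where it holds by (F4).

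**(d)** The input places of e_0 and d_x depend on no variable other than x. For u ≠ x, we have d_u > e_0 and d_u > d_x. All three tasks are enabled at M(V∖{φ}) for a flag φ ≠ u. Apply (F2).

**Step 2: rules have the intended effects.** Let t be a rule. Put z = U_t ∪ {lic_t} and z′ = U′_t ∪ {lic_t}. Fire s_z t, reaching a marking M′, and extend this sequence to a trace.

Let u be x or a license other than lic_t. The probe π_{¬u} is enabled after s_z. Every task that flips u has u in its guard. By (F1) and (F3), the probe therefore stays enabled until f fires. Hence the trace contains no rule other than t, no e_0, and by (F4) no other task of a passage.

Nor does t fire a second time. Let v be the head variable in U_t. The probe π_v is enabled at M(z) but not at M′. So Δ_t(p) = −1 for some p ∈ •π_v, and in particular p ∈ •t. By the proof of (c), no deletion other than d_v affects p. Also Δ_{d_v}(p) ≤ 0, because M(z) marks p and enables d_v. Thus neither deletions nor idle tasks refill p.

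The rest of the trace consists of deletions, idle tasks and f. Hence M′ = M(y) for an integer vector y, which is a set by (b). If t does not flip a variable, then y and z agree on it, by (F3) and (c). If t flips it, then the probe of its old value cannot follow t, so y has the new value. Therefore y = z′, and

Δ_t = M(z′) − M(z).

**Step 3: every passage has the effect of d_x.** Take a trace that contains e_0 and remove its idle tasks. By Steps 1 and 2, the first e_0 fires at a marking M(z), and z is a set by (b). Moreover, x ∈ z by (c) and (F1). By (F4), this e_0 begins a passage. Let M′ be the marking after the passage.

Neither e_0 nor d_x is enabled at M′, because neither can directly follow e_{2k}. By (d) and Step 2, rules and other deletions do not affect their input places. So neither task fires again. It follows that M′ = M(y) for an integer vector y with y_x = 0, and y is a set by (b).

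For v ≠ x, the passage does not change whether π_v is enabled, by (F3). Hence y = z∖{x} by (c), and the passage has total effect Δ_{d_x}.

Every exit occurs in some trace, and we have just seen that a trace has at most one passage. So all exits have the same effect. Let D_g be the total effect of the first g tasks of a passage, and define

M(g,z) = M(z) + D_g.

We have shown that whenever an inner task a leads from a configuration γ to a configuration γ′ in N_⊥, we have Δ_a = M(γ′) − M(γ).

**Step 4: N does no more than N_⊥.** We prove by induction that every firing sequence of N is one of N_⊥. We also prove that if it reaches a configuration γ in N_⊥, then it reaches M(γ) in N, and the same probes are enabled at γ and at M(γ).

For a start task, this is Step 1. Now let a be enabled at M(γ). If a is a probe, the induction hypothesis applies. Otherwise its stage is right, by (F4).

Suppose that a literal of its guard in N_⊥ is false at γ. Then the probe of the opposite literal is enabled at γ. This includes the case of a negated key, because the only non-probe tasks that require a key in N_⊥ belong to stage 0. The probe is then enabled at M(γ), contradicting (F1). So a is enabled at γ.

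If a = f, both nets finish. Otherwise a leads to some γ′ in N_⊥, and to M(γ′) in N. If γ′ has stage 0, the claim about probes follows from (c). If not, then a flips nothing. The claim then follows from (F4) for the probes of negated keys, and from (F3) for all other probes.

**Step 5: the only freedom lies in the keys tested by the checks.** Let A_j be the set of all i such that N never fires c_j at a configuration in which key_i is false. By Step 4, every firing sequence of N is one of N_A.

For the converse, let a firing sequence of N reach γ = (g,z), and let a be enabled at γ in N_A. We must show that a is enabled at M(γ). By Step 4, we may assume that a is not a probe. So a fires only at stage g.

Let p ∈ •a. By (a), there is a variable v such that p depends on no other variable. Let λ be the literal of v that holds at γ. Then p has the same content at all configurations of stage g that satisfy λ. To show that M(γ) marks p, it thus suffices to find one firing of a in N at a configuration satisfying λ.

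Suppose first that π_λ is enabled at γ. Then π_λ a is a window of a firing sequence of N_A, so it is testable by Property 4.5. Hence N fires a directly after π_λ somewhere. By Step 4, λ holds there.

Otherwise, λ = ¬key_i for some i, and g ≠ 0. There are three cases.

- The task a is a check c_j. It is enabled at γ in N_A, so i ∉ A_j. The definition of A_j supplies the required firing.
- The task a is an escape, the alarm or *blank*. Then *blank* followed by a is testable, from (k, Φ₂ ∪ {no, x}) for the alarm and from (k,{x}) otherwise. So N fires a directly after *blank* somewhere. By Step 4, all keys are false there.
- The task a is e_g. It is the only non-idle task of its stage. Since N can complete from M(γ), it is enabled there.

Thus N and N_A have the same firing sequences. In both nets, the traces are the firing sequences that end with f. So L(N) = L(N_A).

Finally, every firing sequence of N extends to a trace, and none has the alarm directly followed by a check. By Theorem 4.6(3), A is consistent. By Theorem 4.6(2), W is a complete log of N. □
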